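# Synchronizing Arbitrary Files From Deletions: A Deterministic Interactive Protocol With Leading Constant $1+\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive protocols for synchronizing from deletions are usually analyzed on random files, and their cost depends on the efficiency of the deletion correction codes inside them. This paper asks whether interaction can supply optimal efficiency by itself, with no assumption on the file or on where the deletions fall. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time protocol that recovers every $n$-bit file from every subsequence with $k$ deletions. It makes no errors and transmits at most $(1+\varepsilon)k\log(n/k)+O_\varepsilon(k+\log^2 n)$ bits, counting both directions. When $\log n\ll k\ll n$, this is within a factor $1+\varepsilon+o(1)$ of the counting lower bound. For a sufficiently small constant deletion rate $\beta$ and large $n$, the cost is at most $(1+\varepsilon)n\beta\log\frac1\beta$. The hidden constants are large, and the degree of the polynomial depends on $\varepsilon$ in general.

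## I. Introduction

Two parties holding different versions of a file would like to reconcile them at a cost set by the size of the difference. We study the case where Alice has an $n$-bit file and Bob has a copy from which $k$ bits were deleted. Any protocol that always succeeds needs at least $k\log(n/k)$ bits in the worst case.

For one deletion, the Varshamov–Tenengolts syndrome essentially meets this bound [2]. Orlitsky [3] showed that three messages meet it asymptotically for general $k$, but his protocol is not computationally efficient. Efficient interactive protocols for random files appear in [4], [5], and the limiting rate of that model is studied in [6]. For arbitrary files, the hierarchical hashing of [7] led to deterministic one-message protocols with $O(k\log^2(n/k))$ bits [8], [9], and to a randomized one with $O(k\log(n/k))$ bits [9]. For fixed $k$, explicit codes now reach leading redundancy $2k\log n$ [10], [11] and $(2k-1)\log n$ [12], or $(1+1/\ell)k\log n$ with lists of size $\ell$ [13]. These codes select their codewords, so they do not apply to every file, and their running times are polynomial only for fixed $k$.

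Ni, Tauz, Gabrys and Dolecek [1] place multi-deletion codes inside the pivot-based protocol of [5]. They assign efficiency $a$ to a code that spends $a$ times the minimum number of bits, and their bound improves as $a$ approaches 1. No one-way code with $a=1$ is known, even for two deletions. Their parties, however, already have a two-way channel. This suggests a question: *can interaction achieve efficiency arbitrarily close to 1 in polynomial time, while keeping a code's guarantee of correctness for every input and every deletion pattern?*

We show that it can when $\log n\ll k\ll n$. The main contributions are as follows.

- **Certified Partitioning:** Pivots are chosen from the way the file repeats itself. Alice then determines which pivot matches are certainly correct, so the partition is never wrong.
- **Treatment of Repetitive Regions:** Where no cut can be certified, Alice describes the file by copy instructions. Bob predicts most of their endpoints, and each deletion is made to spoil at most one prediction at a time.
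- **A Worst-Case Bound With Leading Constant $1+\varepsilon$:** The protocol guesses where the deletions are concentrated. A wrong guess is expensive, but it always lets the parties finish off a constant fraction of the deletions involved.

In the random model, the stated upper bounds are $109\,n\beta\log\frac1\beta$ in [5] and $28.5\,n\beta\log\frac1\beta$ in [1]. For small $\beta$ we obtain $(1+\varepsilon)n\beta\log\frac1\beta$ on every file. To our knowledge, the best earlier bound for a deterministic polynomial-time protocol on all files, with $k$ proportional to $n$, is that of [8], [9].

Several ingredients are borrowed. Shrinking the unknown part level by level comes from [7]. The link between wrong alignments and self-matchings comes from [14], [8], and is close to the self-edit distance of [15]. We also adapt the repeated matching of [16], the expander redistribution of [17], and the hash-then-disambiguate exchange of [3].

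Section II fixes the model and Section III describes the protocol. Section IV states and discusses the bound. The Appendix contains the exact rules and all proofs.

## II. Background

Alice holds $X\in\{0,1\}^n$, and Bob holds a subsequence $Y$ of length $n-k$. Both know $n$ and $k$, which cost $O(\log n)$ bits to exchange. The channel is noiseless, and logarithms are base 2.

A *pattern* is a set $D'$ of $k$ positions. Its *shift function* is
$$\sigma'(p)=|D'\cap[1,p)|,\qquad 1\le p\le |X|+1 .$$
Shift functions are exactly the functions that rise from $0$ to $k$ in steps of 0 or 1. We fix one pattern $D$ that produces $Y$, call its elements the *deletions*, and write $\sigma$ for its shift function. For a set $I$ of positions, $X[I]$ is the string read on $I$. It is undefined if $I$ leaves the string. If an interval $I$ misses $D$, then $X[I]=Y[I-\sigma(\min I)]$.

The protocols of [5], [1] send short substrings of $X$, called pivots, cut both files where the pivots match, and correct the resulting sections separately. Two things go wrong on worst-case inputs. A few deletions can forge a pivot, and in a nearly periodic file a pivot matches in many places. Our protocol keeps the idea of pivots and sections, but must handle both difficulties at negligible extra cost.

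## III. Synchronization Algorithm

A position of $X$ is *resolved* if Bob knows its bit, or knows an earlier position that carries the same bit. Once all positions are resolved, he reads off $X$ from left to right.

The parties work on a *task*. It consists of a concatenation of intervals of $X$, the corresponding parts of $Y$, and disjoint intervals called *segments* that contain its unresolved positions. The *size* $K$ of a task is its number of deletions plus its number of segments.

A *pass* reduces the maximum segment length from $b$ to $b2^{-S}$, where $S$ is a large constant, and spends about $S$ bits per deletion. It consists of a bounded number of *attempts*, each of which runs three modules.

### A. The Matching Module

Consecutive segments are collected into groups. Alice describes each group by copying from earlier parts of $X$, leaving out short cells called *breaks*. She repeats this inside the breaks for several layers. The *weight* of a group measures the complexity of its description. She simplifies the descriptions until few can be simplified further.

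Bob uses one hash per group to guess where the deletions lie. He *flags* the groups near his guesses, up to a total weight proportional to the number of deletions. Correctness never depends on this guess.

### B. The Refinement Module

Bob learns the breaks of the flagged groups. These may far outnumber the deletions, so Alice cannot afford to list them. However, a break is located by comparing two intervals of $X$, and Bob can make the same comparison in $Y$ when both intervals are free of deletions. Alice pays only to correct his wrong predictions. She already knows the breaks, so Bob need not report them back.

### C. The Deletion Recovery Module

Cells of Alice's descriptions serve as pivots, and she sends a short hash of each. Bob returns the largest shift consistent with these hashes. If his shift is too large along a run of pivots, then $X$ appears to copy itself along that run. Alice can detect this, and the files are cut only at pivots where it does not happen.

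Sections with few deletions and few groups are *light*, and they are recovered at once. The others are *heavy*. A heavy section *advances* to the next pass if all groups that it meets are flagged. Otherwise it is *delayed* to the next attempt.

If the delayed sections hold more than $\varepsilon K$ deletions, the attempt *fails*. Its sections are discarded, and the parties run a *full attempt*, in which every group is flagged and Alice sends her descriptions outright.

## IV. Analysis and Discussion

The following theorem bounds the cost of the protocol.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a deterministic protocol with the following property. For all $n\ge2$ and $1\le k\le n$, every $X\in\{0,1\}^n$, and every subsequence $Y$ of length $n-k$, Bob recovers $X$ after a total of at most*
$$(1+\varepsilon)\,k\log\frac nk+C_\varepsilon\Big(k+\log n\,\log\frac{2n}k\Big)$$
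*bits. The protocol uses at most $C_\varepsilon\log(2n/k)$ messages. Each party runs in time $n^{O(1)}(2n/k)^{C_\varepsilon}$, where the first exponent is absolute.*

The all-zero $Y$ is a subsequence of at least $\binom nk\ge(n/k)^k$ files, and these must give different transcripts. Theorem 1 is therefore optimal up to a factor $1+\varepsilon+o(1)$ when $k/\log n\to\infty$ and $k/n\to0$.

**Corollary 1.** *For every $\varepsilon>0$, every sufficiently small $\beta>0$ and all sufficiently large $n$, the following holds for every file. If its bits are deleted independently with probability $\beta$, the file is recovered without error using at most $(1+\varepsilon)n\beta\log\frac1\beta$ bits on average.*

This follows from Theorem 1 with $\varepsilon/2$, since $k\log(n/k)$ is concave in $k$. For uniform files, the conditional entropy per bit is $(1+o(1))\beta\log\frac1\beta$ as $\beta\to0$ [6]. To first order, then, worst-case inputs, zero error and polynomial time cost nothing extra.

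For comparison, we recall the earlier bound.

**Theorem 2 (Theorem 1 of [1]).** *Consider a uniform file with independent deletions. With segment length multiplier $s_0$, delimiter coefficient $c$, and codes of efficiency $a\ge1$ correcting up to $w$ deletions, the protocol of [1] transmits on average at most*
$$2\,\frac{s_0+1}{s_0}\Big(\frac{2^w}{2^w-1}\,c+a+2\Big)n\beta\log\frac1\beta\quad\text{bits.}$$

At the value $c=3$ used there, this coefficient exceeds 12 even with ideal codes. Better codes alone would not bring that bound down to Corollary 1.

For $k=\beta n$ with $\beta$ fixed, our protocol uses a constant number of messages, and the degree of its running time is absolute. Its constants are far too large for implementation, so we report no experiments. Theorem 1 also does not give leading constant $1+\varepsilon$ when $k=o(\log n)$.

## Conclusion

For $\log n\ll k\ll n$, a deterministic polynomial-time protocol can synchronize every file from $k$ deletions at a cost arbitrarily close to the counting bound. Two questions remain. One is whether the exact counting rate can be reached efficiently at every fixed deletion fraction. The other is whether insertions can be allowed as well, since our certification relies on the shift never decreasing.

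## Appendix

Appendix A states one theorem per module and derives Theorem 1. Appendices B, C and D specify and analyze the modules. Appendix E proves three auxiliary lemmas.

### A. Proof of Theorem 1

Constants in $O(\cdot)$ are absolute, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. It suffices to obtain leading constant $1+O(\varepsilon)$ when $\varepsilon\le2^{-8}$ is a power of two. Put
$$\gamma=1/64,\qquad M=2^{11}/\varepsilon,\qquad \mu=M/\varepsilon .$$
Choose integers $u,s,S,G,W$ in this order, each sufficiently large in terms of the earlier ones. We require that $u$ divides $s$, that $S=Js$ for an integer $J$, and that $G$ is a power of 4. Put $V=2^SG$. In particular, $s\ge6$ and $W\ge8V/\gamma$.

Within an attempt, $X,Y,D,k,K$ refer to the current task, and $b\ge2^S$ is a power of $2^S$. A task without segments is dropped. A task with $K\le W$ is treated as one light section. Otherwise the following theorems apply. An attempt that is not full is called *ordinary*.

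**Theorem 3.** *In an ordinary attempt, the Matching Module transmits $O(\varepsilon KS)+O_\varepsilon(\log n)$ bits.*

**Theorem 4.** *In an ordinary attempt, the Refinement Module gives Bob all breaks of the flagged groups using $(k+O(\varepsilon)K)S+O_\varepsilon(\log n)$ bits.*

**Theorem 5.** *Excluding the recovery of light sections, the Deletion Recovery Module transmits $O(\varepsilon KS)+O_\varepsilon(\log n)$ bits in an ordinary attempt, and an entire full attempt transmits $O_\varepsilon(K+\log n)$ bits. Moreover:*

*(a) Both parties know $\sigma$ at every cut.*

*(b) The light sections are resolved with $(1+\varepsilon)\log b+O_\varepsilon(1)$ bits per deletion in them, plus $O_\varepsilon(\log n)$ bits.*

*(c) The advanced sections form a task of size at most $49w+5\gamma K$, where $w$ is their number of deletions. The same holds for the delayed sections.*

*(d) After a failed attempt, the light sections of the full attempt contain more than $K/V$ deletions.*

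Let $R=\lceil\log(n/k)/S\rceil$. Cut the original file into at most $k$ segments of length at most $2^{RS}$, and run passes with $b=2^{RS},\dots,2^S$.

Within a pass, let attempt $i\ge0$ have size $K_i$ and $k_i$ deletions. If it does not fail, the next attempt runs on its delayed sections, so
$$k_{i+1}\le\varepsilon K_i,\qquad K_{i+1}\le(49\varepsilon+5\gamma)K_i\le K_i/2 .$$
A full attempt delays nothing and ends the pass. Let $C=O_\varepsilon(1)$ be the coefficient of $K$ in its cost. If the pass is still running after $\lceil\log C\rceil$ attempts, end it with a full attempt, which costs $K_0+O_\varepsilon(\log n)$. Apart from light sections and full attempts caused by failure, the pass therefore costs
$$(k_0+O(\varepsilon)K_0)S+O_\varepsilon(\log n).\tag{1}$$

By (a), the advanced sections of all attempts consist of intervals of the original file whose counterparts in $Y$ are known. Concatenate these intervals in their original order to form the next task. By (c), its size is at most $49k+10\gamma K_0$, where $k$ is now the original number of deletions. Every pass thus starts with size at most $98k$. After the last pass the segments are single bits, and Alice sends them.

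Charge the term $k_0S$ in (1) to the deletions present in that pass. By (d), a full attempt caused by failure can be charged to the deletions in its light sections at $O_\varepsilon(1)$ bits each, apart from its $O_\varepsilon(\log n)$ term. A deletion that leaves in a light section when $b=2^{jS}$ is charged at most
$$(R-j+1)S+(1+\varepsilon)jS+O_\varepsilon(1)\le(1+\varepsilon)RS+O_\varepsilon(1).$$
Any other deletion is charged at most $RS$. The uncharged terms total $O(\varepsilon kRS)+O_\varepsilon(k+R\log n)$. Since $RS\le\log(n/k)+S$, the bound on the number of bits follows.

Each pass uses $O_\varepsilon(1)$ messages. The recovery of light sections takes time $n^{O(1)}b^{O_\varepsilon(1)}$, and all other computations below take time $O_\varepsilon(n^{O(1)})$. This proves Theorem 1. ∎

We will repeatedly use an elementary *covering fact*. Given finitely many intervals of integers, take a minimal subfamily with the same union and sort it. Then its $j$-th and $(j+2)$-th members are disjoint and not adjacent. In particular, it splits into two families of pairwise disjoint intervals.

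### B. Number of Bits Transmitted in Module I

#### 1) Alice's descriptions

Divide the segments into $m\le2K/G$ groups of $G$ consecutive segments, the last possibly smaller. Let $B_g$ be the union of the segments of group $g$. Set $p_1=1$, $p_g=\min B_g$ for $1<g\le m$, and $p_{m+1}=|X|+1$. The *span* of $g$ is $[p_g,p_{g+1})$. A group is *dirty* if its span contains a deletion, and *clean* otherwise.

The *variation* of a sequence is the sum of the absolute differences of its consecutive terms. A *rail* on disjoint intervals $c_1<\dots<c_P$ is a sequence of integer offsets $\delta_l\ge1$. It *fails* at $c_l$ if $X[c_l-\delta_l]$ is undefined or differs from $X[c_l]$. Its *cost* is its variation plus its number of failures. The empty rail has cost 0 and is considered to start at every offset.

A rail of cost at most $q$ determines at most $q$ *breaks*, as follows. Put a separator after each interval where it fails or after which its offset changes. This gives $z+1\le q+1$ runs with offsets $e_1,\dots,e_{z+1}$, where $e_{z+1}=e_z$ if the last run is empty. Now scan the intervals, starting with offset $e_1$. Whenever the current offset fails, declare a break and move to the next offset. By induction, the $j$-th break is no earlier than the last interval of run $j$. The last run has no failure, so there are at most $z$ breaks. Every other interval is a copy at the offset used to scan it.

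The description of a group has layers $r=0,\dots,J$. Layer $r$ has a family $\mathcal P_r$ of cells, a rail on them, and a *budget* $q_r$ that is at least the cost of the rail. Its breaks form the family $\mathcal A_r$. The family $\mathcal P_0$ consists of the segments. For $r\ge1$, $\mathcal P_r$ is obtained by cutting each member of $\mathcal A_{r-1}$, from its left end, into cells of length $b2^{-rs}$, the last possibly shorter.

Initially every layer is *trivial*: its offsets are all 1, and its budget is $q_0=G$ or $q_r=2^sq_{r-1}$. Layer $r$ is *improvable at $\delta$* if $q_r>\gamma G$ and some rail on $\mathcal P_r$ starting at $\delta$ has cost at most $q_r/2$. To improve it, Alice adopts that rail, halves $q_r$, and makes all later layers trivial.

Budgets are powers of two between $\gamma G$ and $V$, and an improvement decreases $(q_0,\dots,q_J)$ lexicographically. Hence a group can be improved at most $(S+7)^{J+1}$ times.

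A *route* is a sequence with entries in $\{0,\dots,K\}$ and variation at most $12K$. By encoding differences, a route of length $m$ is specified by $O(m\log(2+K/m))$ bits.

Alice repeats the following step while she can. She finds a route $(v_g)$ such that at least $\gamma K/V$ groups $g$ have a layer improvable at $v_g$, and improves one layer in each. Both rails and routes are found by dynamic programming. The number of steps is at most
$$(S+7)^{J+1}\,\frac{mV}{\gamma K}\le(S+7)^{J+1}\,\frac{2^{S+1}}{\gamma},$$
which does not depend on $G$. She sends the routes used, all budgets, and, for each layer, the index of the route that supplied its first offset. For large $G$, this takes at most $K$ bits.

The *weight* of $g$ is $Q(g)=\max_r q_r$, and its *top layer* is the first one attaining this maximum. Weights of sets of groups are sums. Both layer 0 and the top layer satisfy
$$|\mathcal P_r|\le2^sq_r.\tag{2}$$

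**Lemma 1.** *Choose one layer in each group $g$, with budget $q(g)$. Suppose the chosen cells of a set $\mathcal G$ of groups carry a rail with offsets at most $K$ and cost $z\le12K$. Then $q(\mathcal G)\le2z+3\gamma K$.*

*Proof.* The first offsets of the rail within the groups form a route, once values are repeated at groups that it skips. Fewer than $\gamma K/V$ groups are improvable along this route, and they contribute at most $\gamma K$. Groups with $q(g)=\gamma G$ contribute at most $\gamma Gm\le2\gamma K$. Inside every other group of $\mathcal G$, the rail costs more than $q(g)/2$. ∎

The next lemma shows that overestimating the shift produces a rail.

**Lemma 2.** *Let $D'$ be a pattern whose shift function $\sigma'$ equals $\sigma$ at $x$ and at $x'>x$. Put $\Delta=\sigma(x')-\sigma(x)$. Let $c_1<\dots<c_P$ be disjoint intervals in $[x,x')$ whose left endpoints satisfy $\sigma'(x_l)>\sigma(x_l)$. Then there is a rail on them with offsets at most $\Delta$ and variation at most $2\Delta$ such that, for all but $2\Delta$ indices $l$, the interval $c_l$ misses $D'$ and*
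$$X[c_l-\delta_l]=Y[c_l-\sigma'(x_l)].$$

*Proof.* Let $\varphi(y)$ be the position in $X$ of the $y$-th bit that survives $D$, so that $\varphi(y)=y+\sigma(\varphi(y))$. The numbers $y_l=x_l-\sigma'(x_l)$ are nondecreasing and satisfy $x-\sigma(x)\le y_l<x_l-\sigma(x_l)$. Hence $x\le\varphi(y_l)<x_l$. Set
$$\delta_l=x_l-\varphi(y_l)=\sigma'(x_l)-\sigma(\varphi(y_l))\ge1 .$$
This is a difference of two nondecreasing sequences in $[\sigma(x),\sigma(x')]$, which bounds the offsets and the variation.

At most $\Delta$ of the intervals meet $D'$. For the others, the windows $c_l-\sigma'(x_l)$ are disjoint subintervals of $[x-\sigma(x),\,x'-\sigma(x'))$. The function $\sigma\circ\varphi$ is constant on all but $\Delta$ of these windows, and there the stated equality holds. ∎

#### 2) Bob's estimate

Hashes are linear maps over $\mathbb F_2$. Consider $m$ *slots*, each with a bounded number of matrix rows of length at most $n$ to be chosen. A *collision condition of order $e$* in a slot says that $e$ specified rows are each orthogonal to a specified nonzero vector.

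**Lemma 3.** *For each slot $i$ and each pair $v,v'\in\{0,\dots,K\}$, let a bounded list of collision conditions be given, with $\sum2^{-\mathrm{order}}\le2^{-\tau}$. Call the slot bad at $(v,v')$ if one of them holds. In polynomial time one can choose the rows so that, along every pair of routes, only $O(m\log(2+K/m)/\tau)$ slots are bad. The choice is described by $O(\rho+\log n)$ bits, where $\rho$ is the total number of rows.*

Here "bounded" means $O_\varepsilon(1)$. The proof is in Appendix E.

Bob uses Lemma 3 to choose a hash of $\sqrt G$ bits for each group. The group is bad at $(v,v')$ if $Y[B_g-v]$ and $Y[B_g-v']$ are defined and different but have equal hashes. For large $G$, every pair of routes has at most $K/V$ bad groups, of total weight at most $K$. Alice returns the hash of each $X[B_g]$.

A pattern $D'$ *fits* $g$ if it misses the span of $g$ and $Y[B_g-\sigma'(p_g)]$ has the received hash. It *supports* $g$ if, in every interval of groups that begins or ends at $g$, the groups it does not fit carry at most a quarter of the weight.

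Let $\tilde\sigma_g$ be the largest value of $\sigma'(p_g)$ among patterns supporting $g$, if there are any. Bob computes it by dynamic programming outward from $g$, keeping the current shift and the unfitted weight as the state. He then takes a maximum-weight set of groups on which $\tilde\sigma$ is defined and nondecreasing. He extends these values to a sequence $0=\hat\sigma_1\le\dots\le\hat\sigma_{m+1}=k$.

**Lemma 4.** *If the dirty groups have weight at most $50K$, then the groups with $\hat\sigma_g\ne\sigma(p_g)$ have weight at most $1280K$.*

*Proof.* The true pattern fits every clean group. A group that it does not support therefore lies in an interval where more than a quarter of the weight is dirty. By the covering fact, such groups have weight at most $2\cdot4\cdot50K=400K$. All other groups satisfy $\tilde\sigma_g\ge\sigma(p_g)$.

Let $\Omega$ be the weight of the groups with $\tilde\sigma_g>\sigma(p_g)$. For each of them take a witnessing $\sigma'$, and let $I_g$ be the maximal interval containing $p_g$ on which $\sigma'>\sigma$. Among the groups whose spans start in $I_g$, the witness fits at least half of the weight. By the covering fact, we can select disjoint intervals $I_g$ such that the groups starting in them have total weight at least $\Omega/2$.

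No two selected intervals are adjacent, because each ends at a deletion and none immediately follows a deletion. Replacing $\sigma$ by the witness on each selected interval thus gives a shift function $\sigma''$.

The fitted groups in these intervals have weight at least $\Omega/4$. Remove the dirty ones, and those that are bad for the routes $(\sigma(p_g))$ and $(\sigma''(p_g))$. On the span of each remaining group, both functions are constant and $\sigma''>\sigma$. Also,
$$X[B_g]=Y[B_g-\sigma(p_g)]=Y[B_g-\sigma''(p_g)].$$
Lemma 2, applied to the whole task, gives a rail of cost at most $4k$ on the top layers of these groups. By Lemma 1, their weight is at most $9K$. Hence $\Omega/4\le50K+K+9K$, so $\Omega\le240K$.

Thus $\tilde\sigma$ is correct outside weight $640K$. The correct values are nondecreasing, so Bob's set omits weight at most $640K$. Adding the two bounds proves the lemma. ∎

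Put $\hat w_g=\hat\sigma_{g+1}-\hat\sigma_g$. Bob scans the groups from left to right with a credit that starts at 0. At $g$ he adds $M\hat w_g$. If the credit is then at least $Q(g)$, he flags $g$ and subtracts $Q(g)$. He makes a second, independent scan from right to left. He sends the set $F$ of groups flagged in either scan, which satisfies $Q(F)\le2Mk$.

At an unflagged group, both credits are below $V$. Consequently, every interval $Z$ of groups that contains an unflagged group satisfies
$$Q(Z\cap F)\ge M\sum_{g\in Z}\hat w_g-2V.\tag{3}$$

Finally, Alice sends the *outline* of layer 0 for every group, and of all layers for the flagged groups. An outline lists the differences $e_{j+1}-e_j$. It also names the *parent* of each break, which is the member of $\mathcal A_{r-1}$ containing it, or the segment itself when $r=0$. In unary this takes $O(G)$ bits for layer 0 and $O(q_{r-1}+q_r)$ bits for layer $r\ge1$.

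The module transmits $O(K+JMK+\log n)$ bits in total. Since $s\ge M/\varepsilon$, Theorem 3 follows. ∎

### C. Number of Bits Transmitted in Module II

The main tool lets Bob evaluate many local functions of $X$ while paying for only about $k$ of them. It is proved in Appendix E.

**Lemma 5.** *There are constants $d$ and $C_1$, depending only on $\varepsilon$ and $M$, such that the following holds when $d$ divides $u$ and $K>W$. Suppose both parties know at most $2MK$ pairwise disjoint regions of $X$, each a union of at most two intervals. For each region, suppose they know a polynomial-time function from its contents to $\{0,1\}^u$. Then Bob can learn all the values with $O(1)$ messages and*
$$(k+O(\varepsilon)K)u+C_1K+O_\varepsilon(\log n)\quad\text{bits.}$$

The layers $r=1,\dots,J$ are handled in order, each for all flagged groups together. Fix a layer. Bob knows the parents, which have length at most $\ell=b2^{-(r-1)s}$, and there are at most $2Mk$ breaks.

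For break $j$, let $e_j$ be the offset that failed, and let $a_j$ be the first position of the break at which it fails. The *stretch* $T_j$ is the interval that ends just before $a_j$. It starts at the beginning of the parent, or just after the preceding break if that break has the same parent. Stretches are disjoint, and $X[p]=X[p-e_j]$ for $p\in T_j$.

For $0\le i\le s/u$, cut the parents from their left ends into cells of length $\ell_i=\ell2^{-iu}$. Let $C_j^i$ be the cell containing $a_j$. Then $C_j^0$ is the parent and $C_j^{s/u}$ is the break. A break is *finished* once Bob knows the latter. It is *long* at level $i$ if $|T_j|\ge3\ell_i$, and *short* otherwise. Alice announces these types at every level.

Each break has a *reference* $f_j$, initially $e_j$. For every long unfinished break we maintain that
$$a_j\text{ is the first }p\in C_j^i\text{ with }X[p]\ne X[p-f_j],\tag{4}$$
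with all comparisons up to $a_j$ defined. This holds when the break becomes long. Its *region* is $C_j^i\cup(C_j^i-f_j)$, restricted to the string. Four steps lead from level $i$ to level $i+1$.

*Step 1: Spread out the references.* Classify the long unfinished breaks that have never been redirected by the value $\lfloor(\min C_j^i-e_j)/\ell_i\rfloor$. Divide each class into batches of $\mu$, leaving fewer than $\mu$ over. In each batch, Alice names a *leader* $h$ that maximizes $z_h=a_h-e_h$, and finishes it by sending $s$ bits.

A member with $z_j=z_h$ has $a_j=a_h+e_j-e_h$, so it is finished with $O(1)$ bits. Every other member is *redirected* by setting $f_j=e_j-e_h$.

To check (4), take $p\in C_j^i$ with $p\le a_j$. Then $z_h-2\ell_i<p-e_j<z_h$. Hence $p-f_j\in T_h$ and $X[p-f_j]=X[p-e_j]$.

After this step, each region meets only $O(\mu)$ others. Indeed, consider any interval of length $\ell_i$.

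- It meets $C_j^i$ for only $O(1)$ long breaks, because their points $a_j$ are at least $3\ell_i$ apart.
- It meets $C_j^i-f_j$ for only $O(\mu)$ long unfinished breaks that were never redirected, because each class has fewer than $\mu$ left.
- For a redirected break, $C_j^i-f_j$ contains a point of its leader's stretch. These stretches are disjoint and have length at least $3\ell_i$, and each leader has fewer than $\mu$ followers. So the interval meets only $O(\mu)$ of these sets as well.

*Step 2: Transfer disjoint predictions.* Both parties greedily select a maximal family of long unfinished breaks with disjoint regions. By (4), the $u$-bit index of $C_j^{i+1}$ inside $C_j^i$ is a function of the contents of the region. Lemma 5 gives Bob these indices.

*Step 3: Locate the other long breaks.* Each remaining long unfinished break $j$ has a first selected break $j'$ whose region meets its own. If the two regions still meet after shrinking to level $i+1$, then $C_{j'}^{i+1}$ leaves only $O(1)$ possibilities for $C_j^{i+1}$, and Alice names one. Otherwise she sends $u$ bits, which we charge to the pair $\{j,j'\}$.

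A charged pair can meet again only after a redirection, so it is charged at most three times. When a pair first meets, one of its members has just become long or has just been redirected. Each break has at most two such events, with $O(\mu)$ partners at each. The total charge in the layer is therefore $O(\mu MKu)$.

*Step 4: Locate the short breaks.* Process them from left to right. Bob knows the start of $T_j$ to within $\ell_{i+1}$, from the parent or from the preceding break. If $j$ is still short at level $i+1$, then $O(1)$ bits identify $C_j^{i+1}$. Otherwise Alice sends $u$ bits. This happens at most once per break.

Adding the four steps, one layer costs at most
$$\frac su\Big[(k+O(\varepsilon)K)u+C_1K+O(MK)+O_\varepsilon(\log n)\Big]+O(\mu MKu)+O\Big(\frac{MK(s+\log\mu)}{\mu}\Big).$$
Take $u\ge(C_1+M)/\varepsilon$ divisible by $d$, and $s\ge\mu Mu/\varepsilon$. The cost is then $(k+O(\varepsilon)K)s+O_\varepsilon(\log n)$. Summing over the $J$ layers proves Theorem 4. ∎

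### D. Number of Bits Transmitted in Module III

#### 1) Certifying the cuts

The *pivots* of a flagged group are the cells of its top layer. The pivots of an unflagged group are the cells of layer 0. Let $q(g)$ be the budget of the layer used. Both parties know all pivots. Each pivot receives its own hash of $t=2^{s+4}$ bits.

The *hash cost* of a rail is its variation plus the number of pivots $c$ for which $X[c-\delta]$ is undefined or has a hash different from that of $X[c]$.

Alice chooses the hashes by Lemma 3, with one slot per group. Consider a group with $P$ pivots and budget $q$. It is bad at $(v,v')$ if some rail starting at $v$, with variation at most $q/4$, has $q/4$ failures that the hashes do not detect. There are at most $4^{P+q}$ such rails and $2^P$ sets of failures. Each resulting condition has order $tq/4$. By (2),
$$\sum2^{-\mathrm{order}}\le2^{(3\cdot2^s+2)q-4\cdot2^sq}\le2^{-q}\le2^{-\gamma G}.$$
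For large $G$, every route therefore has at most $\gamma K/V$ bad groups.

In a group that is not bad, hash cost at most $q/4$ implies cost at most $q/2$. The proof of Lemma 1 now gives the following. If the pivots of $\mathcal G$ carry a rail with offsets at most $K$ and hash cost $z\le12K$, then
$$q(\mathcal G)\le4z+4\gamma K.\tag{5}$$

Alice sends the hash functions and their values. Let $c_1<\dots<c_P$ now be all the pivots, with left endpoints $x_l$. Put $x_0=1$ and $x_{P+1}=|X|+1$. A pattern is *consistent* if $Y[c_l-\sigma'(x_l)]$ has the received hash for every pivot that the pattern misses.

The true pattern is consistent. The pointwise maximum of two consistent shift functions is also consistent: if the maximum does not increase across a pivot, neither does a function that attains it at the left endpoint. Hence there is a largest consistent shift function $\sigma^+\ge\sigma$. Bob finds it by dynamic programming and sends the values $v_l=\sigma^+(x_l)$ using $P+k$ bits.

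An interval $[i,j]\subseteq[1,P]$ is *suspect* if $c_i,\dots,c_j$ carry a rail with offsets at most $\Delta=v_{j+1}-v_{i-1}$ and hash cost at most $4\Delta$. Alice computes and announces the indices that lie in no suspect interval. The corresponding points $x_l$, including $x_0$ and $x_{P+1}$, are the cuts. The half-open intervals between consecutive cuts are the sections.

Consider a maximal run $[i,j]$ of indices with $v_l>\sigma(x_l)$. Apply Lemma 2 to $\sigma^+$ between $x_{i-1}$ and $x_{j+1}$. By consistency, the resulting rail has hash cost at most $4\Delta$, so the run is suspect. Thus $v_l=\sigma(x_l)$ at every cut, which proves (a).

In an ordinary attempt, $\sum_gq(g)\le(2M+2)K$. These messages therefore take $O(2^{2s}MK+\log n)$ bits, which is $O(\varepsilon KS+\log n)$ for large $S$. In a full attempt, each group has $O_\varepsilon(1)$ cells, and the total is $O_\varepsilon(K+\log n)$. This proves the first sentence of Theorem 5.

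#### 2) Heavy sections

A group *meets* a section if its span does. It is *interior* to the section if its span lies inside the section and avoids the first position. A section meets at most two groups that are not interior to it.

**Lemma 6.** *If a family of sections contains $w$ deletions, its interior groups have total budget at most $48w+4\gamma K$.*

*Proof.* All pivots of these groups have suspect indices. Cover these indices by a minimal family of suspect intervals $I_1,I_2,\dots$, listed in order, with parameters $\Delta_1,\Delta_2,\dots$. Each lies within one of the sections. By the covering fact and (a), $\sum_j\Delta_j\le2w$.

Use the rail of $I_j$ on $I_j\setminus I_{j-1}$. Each change of rail adds at most $\Delta_{j-1}+\Delta_j$ to the variation. The combined hash cost is at most $6\sum_j\Delta_j\le12w$, and restricting to the required pivots does not increase it. Now apply (5). ∎

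A section is *light* if it has at most $W$ deletions and at most $W$ interior groups. The number $h$ of heavy sections is at most $(k+m)/W\le K/W$, so $hV\le\gamma K/8$. The groups that meet a family of heavy sections with $w$ deletions have total budget at most
$$48w+4\gamma K+2hV.\tag{6}$$

The new segments of an advanced section are its intersections with the members of $\mathcal A_J$. For a delayed section, use $\mathcal A_0$ instead. All other positions of the old segments in these sections are resolved as copies. In both cases a group supplies at most $q(g)$ cells, and cutting at section boundaries adds at most $h$ pieces. Together with (6), this proves (c).

To prove (d), suppose first that the dirty groups have weight at most $50K$. For each delayed section, take the interval $[f,g]$ of groups that meet it. Extend this interval minimally until $\hat\sigma_f=\sigma(p_f)$ and $\hat\sigma_{g+1}=\sigma(p_{g+1})$. All added groups but at most one have a wrong estimate.

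Let $Z$ range over the maximal runs of the union of the extended intervals. There are at most $h$ runs, and each contains an unflagged group. The estimates are correct at both ends of $Z$, so $\sum_{g\in Z}\hat w_g$ is the number of deletions in its spans. Let $w$ count the deletions in delayed sections. Since $q=Q$ on $F$, inequality (3), bound (6) and Lemma 4 give
$$Mw\le(48k+4\gamma K+2hV)+(1280K+hV)+2hV\le2^{11}K .$$
Hence $w\le\varepsilon K$, and the attempt does not fail.

A failure therefore means that the dirty groups have weight above $50K$. The full attempt keeps the same descriptions and has $q=Q$ everywhere. By (6), the groups that meet its heavy sections have weight at most $49K$. Dirty groups of total weight above $K$ thus meet only light sections. There are more than $K/V$ such groups, and each contains a deletion. This proves (d).

#### 3) Light sections

We use a batched form of the exchange in [3], proved in Appendix E.

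**Lemma 7.** *Fix an integer $c\ge1$ and $0<\xi\le1$, and let $\lambda\ge1$ be an integer. For $i\le N$, Alice has a string $x_i$ of known length at most $2^{c\lambda}$. Bob has an explicit nonempty set $\mathcal S_i$ of at most $2^{c\lambda}$ strings of that length. With $O(1)$ messages and*
$$\sum_i\log|\mathcal S_i|+N\xi\lambda+O_{c,\xi}(N+\lambda)$$
*bits, Bob obtains strings $\hat x_i$ such that $\hat x_i=x_i$ whenever $x_i\in\mathcal S_i$. The time is $N^{O(1)}2^{O_{c,\xi}(\lambda)}$.*

A section without deletions is read directly from $Y$. A light section with $w\ge1$ deletions meets at most $A=(W+2)G$ segments. Its bits in these segments are determined by $Y$ and by one choice per deletion. The choice is either a position in a segment together with its bit, or one of at most $A+1$ gaps. Bob can thus list at most $(4Ab)^w$ candidates, including the correct one.

Apply Lemma 7 to all these sections, with $\lambda=\log b$, $\xi=\varepsilon$ and $c=O_\varepsilon(1)$. This proves (b) and completes the proof of Theorem 5. ∎

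### E. Proofs of Lemmas 3, 5 and 7

We use three published results.

- **Small-bias spaces [18].** A seed of $O(\log(L/\eta))$ bits generates, in polynomial time, $L$ bits in which every nontrivial parity has bias at most $\eta$. Consequently, $e$ independent linear equations hold with probability at most $2^{-e}+\eta$.
- **Expanders [19].** For every $\theta>0$ there is a degree $d$ such that, for all large even $N$, one can construct in polynomial time a $d$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $\theta d$.
- **Document exchange [8, Theorem 1.1].** A string of length $L$ has a deterministic sketch of $O(e\log^2(L/e))$ bits that recovers it from any string within $e\le L/4$ insertions and deletions. Both algorithms take polynomial time.

*Proof of Lemma 3.* Divide the slots into consecutive batches, closing a batch once it has at least $\log n$ rows. Draw the rows of a batch with $\rho'$ rows from a $2^{-\rho'}$-biased space. Its seed has $O(\rho'+\log n)$ bits, so all seeds can be tried in polynomial time. The seeds have total length $O(\rho+\log n)$.

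Conditions from different slots of a batch, with total order $e\le\rho'$, hold together with probability at most $2^{1-e}$. Fix a pair of routes. For a batch of $j$ slots, expanding the product gives
$$\mathbb E\prod_i\big(1+2^\tau\mathbf 1[i\text{ is bad}]\big)\le2\cdot2^j\le4^j .$$

Let $\Phi$ be the sum, over all pairs of routes, of this product taken over the slots fixed so far. It is computed by dynamic programming on the current values and accumulated variations of the two routes. Fix the batches in order, each time choosing the seed that minimizes $\Phi$. At the end, $\Phi$ is at most $4^m$ times the number of pairs of routes, so $\log\Phi=O(m\log(2+K/m))$. A pair with $z$ bad slots contributes at least $2^{\tau z}$ to $\Phi$, and the lemma follows. ∎

*Proof of Lemma 7.* Work in the field of order $2^{5c\lambda}$, and regard strings as polynomials with binary coefficients. Let $r=1+\lceil4c/\xi\rceil$. Put $H(x)=f(x(\alpha))$, where $\alpha$ is a uniform field element and $f$ is a uniform polynomial of degree less than $r$. Let $\ell_i=\lceil\log|\mathcal S_i|+\xi\lambda/2\rceil$.

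Evaluation at $\alpha$ is injective on $\mathcal S_i$ except with probability $2^{-2c\lambda}$. Given that it is injective, the values of $H$ on $\mathcal S_i$ are $r$-wise independent. Two of them then coincide with probability at most $2^{-3c\lambda}$. Some $r$ of them share their first $\ell_i$ bits with probability at most
$$|\mathcal S_i|^r\,2^{-\ell_i(r-1)}\le2^{-c\lambda}.$$
By exhaustive search, Bob finds $(\alpha,f)$ for which these events affect at most $3N2^{-c\lambda}$ indices. He sends $(\alpha,f)$, the set of affected indices, and the lengths $\ell_i$.

Alice sends the affected strings in full, which takes at most $3N$ bits. For every other index, she sends the first $\ell_i$ bits of $H(x_i)$. Fewer than $r$ candidates remain. Bob names at most $r^2$ coordinates of $H$ that separate them, and Alice returns these bits. The overhead per index, beyond $\ell_i$, is $O_{c,\xi}(\log2\lambda)\le\xi\lambda/2+O_{c,\xi}(1)$. ∎

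*Proof of Lemma 5.* Bob first builds short lists of predictions. Write the regions as unions of at most $N'=4MK$ disjoint intervals $I_1<I_2<\cdots$, and put $L=8M/\varepsilon$. He uses Lemma 3 to choose a $\tau$-bit hash for each interval. Slot $i$ is bad at $(v,v')$ if $Y[I_i-v]$ and $Y[I_i-v']$ are defined and different but have equal hashes. For a constant $\tau$ depending only on $L$, every pair of routes has fewer than $N'/L^2$ bad slots. Alice sends the hashes of the strings $X[I_i]$.

Bob starts with an empty list for each interval. He looks for a nondecreasing sequence $(v_i)$ in $\{0,\dots,k\}$ for which at least $\varepsilon K$ of the strings $Y[I_i-v_i]$ have the right hash and are not yet in their lists. He adds these strings, and repeats while such a sequence exists. Each search is a dynamic program.

Suppose this happens $L$ times. An index that receives a string in two rounds is bad for those two sequences. So the $L$ index sets have pairwise intersections smaller than $N'/L^2$. Their union then has more than $L\varepsilon K-N'/2>N'$ elements, which is impossible. Every list therefore has fewer than $L$ entries.

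Apply the stopping condition to $v_i=\sigma(\min I_i)$. Among the intervals without deletions, all but $\varepsilon K$ have their true contents listed. The regions are disjoint, so at most $k$ of them contain a deletion. Bob thus has at most $L^2$ predictions per region, and they include the true value for all but $k+\varepsilon K$ regions. He adds an arbitrary prediction to any region that has none.

It remains to correct the predictions. Pad the values with known zeros to $N=2MK$ values, and put $\alpha=(k+\varepsilon K)/N$ and $\xi=\varepsilon/M$. Place one value at each vertex of an expander with parameters $d,\theta$. Split each value into $d$ equal pieces and pass one piece to each neighbor. Every vertex collects a new string of $u$ bits.

Let $E$ be the set of mispredicted vertices, and let $f(y)$ be the fraction of neighbors of $y$ that lie in $E$. The eigenvalue bound gives
$$\sum_y\big(f(y)-|E|/N\big)^2\le\theta^2N .$$
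Hence $f(y)\le\alpha+\xi$ for all but $\zeta N$ vertices, where $\zeta=\theta^2/\xi^2$.

For each vertex, Bob lists the strings in which all but an $\alpha+\xi$ fraction of the pieces agree with some prediction. There are at most $2^dL^{2d}2^{(\alpha+\xi)u}$ of them. Lemma 7, with $\lambda=u$ and $c=1$, recovers all but $\zeta N$ of the collected strings. Its cost is
$$N(\alpha+2\xi)u=(k+5\varepsilon K)u$$
bits, plus $K+u$ times a constant that depends only on $\varepsilon$, $M$ and $d$.

Bob's concatenation of the collected strings is now within $2\zeta Nu$ insertions and deletions of Alice's. The sketch of [8] corrects it with $O\big((\zeta Nu+1)\log^2(1/\zeta)\big)$ bits. Choose $\theta$ so small that $\zeta\le1/16$ and $\zeta\log^2(1/\zeta)\le\xi$. This fixes $d$ in terms of $\varepsilon$ and $M$, and makes the last cost $O(\varepsilon Ku)$ plus a constant. Undoing the redistribution gives Bob every value. ∎
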